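# An Almost-Linear-Time Multilevel Method for Nonlinear H(curl) Problems with Coefficient Jumps in Three Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the three-dimensional curl–curl equation with a nonlinear curl coefficient and a constant mass shift. It is discretized by lowest-order edge elements on a quasi-uniform tetrahedral mesh of a simply connected polyhedron with connected boundary. Each element may carry its own isotropic material law, provided that the growth exponents stay in a fixed compact subinterval of $(1,\infty)$. The laws may be degenerate or singular, as in the $p$-curl problem. Their jumps may have any spatial pattern, and any size bounded by a fixed power of the number $n$ of unknowns. For every $\delta>0$ we construct a randomized multilevel method that, for polynomially bounded data, reaches any fixed inverse polynomial accuracy with high probability in $O(n^{1+\delta})$ real arithmetic operations. No smoothing, regularity or quasi-monotonicity assumption is made. The coarse variables are fluxes through randomly shifted squares. The material law is handled by a known data structure for minimum-ratio cycles, and the main new step is an accelerated coarse-level iteration that tolerates its large approximation factor. The result is asymptotic, and its constants are too large for practical use.

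**Key words.** multilevel methods, H(curl), $p$-curl problem, coefficient jumps, de Rham complex

## 1. Introduction

Multilevel methods aim to solve a discretized partial differential equation with work proportional to the number $n$ of unknowns. In low-frequency electromagnetics the discrete problem has the form
$$A(\mathbf u)\mathbf u=\mathbf f, \tag{1.1}$$
where $A(\mathbf u)$ is a shifted curl–curl matrix whose coefficient depends on the field. A standard example is the power law for superconductors, which leads to the $p$-curl problem [24]. The coefficient jumps between materials, and inside a material it degenerates where the current vanishes. The pattern of large and small values is therefore part of the solution.

For linear problems with moderate coefficients, optimal methods are well known. Geometric multigrid relaxes gradients separately from other errors [2, 14], and the Hiptmair–Xu preconditioner reduces the edge problem to nodal Poisson problems [15]. Hu [16] analyzes this preconditioner for jumps across a fixed partition into subdomains. Less is known when the geometry is unrestricted. For the related linear 1-Laplacian on well-shaped complexes of arbitrary topology, Ding and Zhang [10] obtain the exponent $8/5$. On general complexes such systems are as hard as all sparse linear systems [9].

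Shen, Brannick, Falgout, Kahl and Schroder [21] recently studied arbitrary jumps in a linear curl coefficient. Their coarse variables are signed sums along coarse edges and ignore the coefficient. They prove that the harmonic extension of these variables is stable independently of the jumps, and deduce a two-grid bound under a smoothing assumption. In three dimensions their interpolation is dense, and their measured smoothing constant grows with the contrast. They leave a three-dimensional multilevel method open.

A robust linear solver would not settle (1.1), since the number of linearizations must also be bounded. The usual contraction estimates depend on the ratio of the Lipschitz and monotonicity constants [13], which is infinite for power laws. For $p>2$, the general method of Adil, Kyng, Peng and Sachdeva [1] uses about $n^{(p-2)/(3p-2)}$ weighted linear solves. Loisel's multigrid barrier method [20] has nearly linear cost under regularity hypotheses. For flows on graphs, nonlinear separable costs can be minimized in almost linear time [6, 18]. The curl energy is essentially such a cost, but the mass term is not, because it couples the fluxes through all faces of the mesh.

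In this work we show that (1.1) can be solved in $O(n^{1+\delta})$ operations for every $\delta>0$ (Theorem 5.1). We assume a quasi-uniform mesh of a topologically trivial domain, a constant mass shift, isotropic laws with growth exponents bounded away from $1$ and $\infty$, and polynomially bounded data and accuracy. Nothing is assumed about how the laws of different elements are arranged. We know of no earlier almost linear bound for the three-dimensional $p$-curl problem, even with a single material.

The method rests on a count. The mass term is controlled by the fluxes through squares of all dyadic sizes. Squares of side $\varrho h$ involve $O(n/\varrho)$ faces of the mesh and contribute a condition number $O(\varrho^2)$. An accelerated iteration visits this level $O(\varrho)$ times, so each level costs $O(n)$ if a visit costs $O(n/\varrho)$. A visit must then treat the nonlinear law without a pass over the mesh. The data structure of Chen, Kyng, Liu, Meierhans and Probst Gutenberg [5] can do this, but only up to a factor $n^{o(1)}$, whereas acceleration needs accurate projections. Lemma 4.4 closes this gap. It produces a highly accurate projection inequality at a point that may leave the feasible set by a factor $n^{o(1)}$.

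Several ingredients are borrowed. The outer iteration is iterative refinement [1], combined with shifted N-functions [8]. The recursion follows the pattern of algebraic multilevel iteration [4], with the accelerated scheme of [3]. Raising lengths as flow is routed goes back to [12]. Lemma 4.4 builds on the Frank–Wolfe method [11], its use inside accelerated methods [19], and the approximate projections of Kakade, Kalai and Ligett [17]. The last of these need polynomially many oracle calls in the inverse accuracy, which would be too many here.

Section 2 fixes the problem and recalls the tools. Section 3 introduces the coarse variables, and Section 4 builds the multilevel method. Section 5 proves the complexity bound, and Section 6 summarizes.

## 2. Background

### 2.1. The nonlinear curl–curl equation

Let $\Omega\subset\mathbb R^3$ be a bounded, simply connected Lipschitz polyhedron with connected boundary. We study
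$$\nabla\times\big(\mu(\mathbf x,|\nabla\times\mathbf u|)\,\nabla\times\mathbf u\big)+\beta_0\mathbf u=\mathbf f\ \text{ in }\Omega,\qquad \mathbf u\times\mathbf n=0\ \text{ on }\partial\Omega,$$
with a constant $\beta_0>0$. Let $V$ be the lowest-order Nédélec space with zero tangential trace on a shape-regular, quasi-uniform tetrahedral mesh of size $h$, and let $n=\dim V\simeq h^{-3}$. On an element $T$ the coefficient is a positive function $\mu_T\in C^1(0,\infty)$. Put $\Phi_T(t)=\int_0^t\mu_T(s)s\,ds$. The discrete solution $\mathbf u_*$ minimizes
$$\mathcal J(\mathbf u)=\sum_T\int_T\Phi_T(|\nabla\times\mathbf u|)+\frac{\beta_0}2\|\mathbf u\|_0^2-(\mathbf f,\mathbf u),\qquad \mathbf u\in V,$$
where $\|\cdot\|_0$ is the $L^2$ norm.

**Assumption 2.1.** There are fixed numbers $p\ge2$ and $\gamma\ge1$ such that, for all $T$ and $t>0$,
$$\frac1{p-1}\le\frac{t\,\Phi_T''(t)}{\Phi_T'(t)}\le p-1,\qquad n^{-\gamma}\le\mu_T(1),\ \beta_0\le n^\gamma,\qquad \|\mathbf f\|_0\le n^\gamma .$$

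With $p'=p/(p-1)$, the first condition implies
$$\lambda^{p'-2}\le\mu_T(\lambda t)/\mu_T(t)\le\lambda^{p-2},\qquad\lambda\ge1. \tag{2.1}$$

We count real arithmetic operations, random draws and evaluations of $\mu_T$ at unit cost. The load vector is given. Constants, and the rates in $o(1)$, may depend on $\Omega$, the mesh constants, $p$, $\gamma$, and a fixed number $L$ of levels. A quantity is *polynomially bounded* if it is at most $n^C$ for such a constant $C$. We take $n$ to be large.

### 2.2. Reduction to circulations

The dual graph has a vertex for each element and an oriented arc for each of the $m\simeq n$ interior faces $e$. Let $\mathcal Z\subset\mathbb R^m$ be its space of circulations. For $x\in\mathcal Z$, let $\mathbf B(x)$ be the divergence-free Raviart–Thomas field with fluxes $x_e$, extended by zero outside $\Omega$. It is constant on each $T$, with modulus $\simeq h^{-2}\max_{e\subset T}|x_e|$.

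By exactness of the discrete de Rham complex, there is a unique $Ux\in V$ that has curl $\mathbf B(x)$ and is $L^2$-orthogonal to the discrete gradients. It has the smallest norm among all fields in $V$ with this curl. Every field in $V$ is of the form $Ux+\nabla\phi$, and
$$\mathcal J(Ux+\nabla\phi)=E(x)+\frac{\beta_0}2\|\nabla\phi\|_0^2-(\mathbf f,\nabla\phi),\qquad E(x):=\mathcal J(Ux). \tag{2.2}$$

The optimal $\phi$, the map $U$ and its transpose involve only constant coefficients. They can be evaluated with error and failure probability $n^{-C}$, for any fixed $C$, in $n(\log n)^{O(1)}$ operations. Indeed, the Poisson matrix is spectrally equivalent to a grounded graph Laplacian, so [23] applies to it. Moreover, $Ux$ is within $O(\eta)\|\mathbf B(x)\|_0$ of the solution $\mathbf u\in V$ of
$$(\nabla\times\mathbf u,\nabla\times\mathbf v)+\eta(\mathbf u,\mathbf v)=(\mathbf B(x),\nabla\times\mathbf v),\qquad\mathbf v\in V,$$
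and the preconditioner of [15] is uniform for $0<\eta\le1$. It remains to minimize $E$ over $\mathcal Z$.

Fix $x\in\mathcal Z$, let $B_T$ be the modulus of $\mathbf B(x)$ on $T$, and define
$$\varphi_e(t)=h^{-1}\sum_{T\supset e}\int_0^t\mu_T(B_T+h^{-2}s)\,s\,ds,\qquad \mathcal D(z)=\sum_e\varphi_e(|z_e|)+\beta_0\|Uz\|_0^2 .$$
By (2.1),
$$\lambda^{p'-1}\le\varphi_e'(\lambda t)/\varphi_e'(t)\le\lambda^{p-1}\quad(\lambda\ge1),\qquad t\varphi_e'(t)/p\le\varphi_e(t)\le t\varphi_e'(t). \tag{2.3}$$
Let $x_*$ minimize $E$, and write $z_*=x_*-x$ and $\operatorname{gap}(x)=E(x)-E(x_*)$. The following estimate is standard [8].

**Lemma 2.2.** *There is a constant $C_E\ge1$ such that, for all $z\in\mathcal Z$,*
$$E(x+z)\le E(x)+\langle\nabla E(x),z\rangle+C_E\mathcal D(z).$$
*Moreover, $\mathcal D(z_*)\le C_E\operatorname{gap}(x)$ and $\langle\nabla E(x),z_*\rangle\le-\operatorname{gap}(x)$.*

*Proof.* The Hessian of $\mathbf a\mapsto\Phi_T(|\mathbf a|)$ is comparable to $\mu_T(|\mathbf a|)I$. Its first-order Taylor remainder in direction $\mathbf z$ is therefore comparable to $|\mathbf z|^2\int_0^1(1-s)\mu_T(|\mathbf a+s\mathbf z|)\,ds$.

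Put $\varrho(s)=|\mathbf a+s\mathbf z|/(|\mathbf a|+|\mathbf z|)\le1$. By (2.1), the ratio $\mu_T(|\mathbf a+s\mathbf z|)/\mu_T(|\mathbf a|+|\mathbf z|)$ lies between $\varrho^{p-2}$ and $\varrho^{p'-2}$. If $|\mathbf z|\le|\mathbf a|/2$ then $\varrho\ge1/3$, and otherwise $\varrho\ge\frac13\big|s-|\mathbf a|/|\mathbf z|\big|$. Since $p'-2>-1$, the remainder is comparable to $\mu_T(|\mathbf a|+|\mathbf z|)|\mathbf z|^2$.

Summing over the elements gives the first claim. For the second, expand at $x_*$, where $\nabla E$ vanishes on $\mathcal Z$, and use $|\mathbf a+\mathbf z|+|\mathbf z|\simeq|\mathbf a|+|\mathbf z|$. The third claim is convexity. ∎

### 2.3. Minimum-ratio cycles

For $y\in\mathbb R^m$, let $|y|$ be the vector of absolute values. A closed walk $\mathsf c$ in the dual graph defines a circulation, also written $\mathsf c$. The vector $\lceil\mathsf c\rceil\ge|\mathsf c|$ counts how often the walk uses each arc. We use the following result as a black box.

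**Theorem 2.3** (Chen, Kyng, Liu, Meierhans and Probst Gutenberg [5]). *Consider a graph with $m$ arcs, lengths $\ell>0$ and a gradient vector $g$, where $\ell_e$, $1/\ell_e$ and $|g_e|$ are polynomially bounded. There are $\kappa=m^{o(1)}$ and a deterministic data structure that supports updates of single lengths and gradients, and the following query. Given $\vartheta>0$, with $\vartheta$ and $1/\vartheta$ polynomially bounded, it either returns a nonempty closed walk with*
$$\langle g,\mathsf c\rangle\le-(\vartheta/\kappa)\langle\ell,\lceil\mathsf c\rceil\rangle,$$
*or correctly reports that no circulation $y\ne0$ has $\langle g,y\rangle\le-\vartheta\langle\ell,|y|\rangle$.*

*The walk is given as at most $\kappa$ arcs and paths of an explicitly maintained forest. Each forest edge represents an arc or a single vertex, and each arc has at most $\kappa$ copies. Initialization and $Z$ updates and queries, including all changes to the forest, take time $(m+Z)m^{o(1)}$.*

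A variable threshold $\vartheta$ is obtained by running one instance for each of the $O(\log m)$ dyadic values.

## 3. Flux-Based Coarse Variables

Summing the coarse edge variables of [21] around a coarse face gives, up to normalization, the flux through that face. We take such fluxes as coarse variables. On a fixed coarse grid they are not $L^2$-stable, since a field may concentrate on the coarse edges. A random shift of the grid repairs this on average and removes the need for a mesh hierarchy.

Let $h_j=2^jh$ for $0\le j\le J$, where $J$ is the first index with $h_J\ge\operatorname{diam}\Omega$. Draw $\xi$ uniformly from $[0,h_J)^3$, and let $\mathcal G_j$ be the cubic grid with vertices $\xi+h_j\mathbb Z^3$. For a square $F$ of $\mathcal G_j$, let $y_F(x)$ be the flux of $\mathbf B(x)$ through $F$.

Let $\mathcal E_0$ contain all interior faces. For $j\ge1$, let $\mathcal E_j$ contain the interior faces of those elements that meet a plane of $\mathcal G_j$. These sets are nested, and $|\mathcal E_j|\lesssim n2^{-j}$. Define
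$$X_j(x)=2^j\sum_{e\in\mathcal E_j}x_e^2,\qquad Y_j(x)=2^j\sum_{F\in\mathcal G_j}y_F(x)^2,$$
and set $X_j=Y_j=0$ for $j<0$ and $j>J$. Each $y_F$ is a combination of $O(4^j)$ entries in $\mathcal E_j$ with bounded coefficients, and each entry occurs in $O(1)$ of these combinations. Hence
$$Y_j\lesssim4^jX_j. \tag{3.1}$$

### 3.1. Stability

**Lemma 3.1.** *For each fixed $x\in\mathcal Z$ and each $j$, we have $h\,\mathbb E[X_j(x)+Y_j(x)]\lesssim\|Ux\|_0^2$.*

*Proof.* Let $\mathbf u=Ux$, extended by zero. A face lies in $\mathcal E_j$ with probability $O(2^{-j})$, so $\mathbb EX_j\lesssim\sum_ex_e^2$. Each $x_e$ is a signed sum of three edge degrees of freedom of $\mathbf u$. Hence $h\sum_ex_e^2\lesssim\|\mathbf u\|_0^2$.

By Stokes' theorem and the Cauchy–Schwarz inequality,
$$\sum_Fy_F^2\le16\,h_j\sum_\Sigma\int_\Sigma|\mathbf u|^2,$$
where $\Sigma$ runs over the edges of $\mathcal G_j$. The last sum has expectation $3h_j^{-2}\|\mathbf u\|_0^2$. Therefore $h\,\mathbb EY_j\le48\|\mathbf u\|_0^2$. ∎

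**Lemma 3.2.** *For almost every $\xi$ and all $x\in\mathcal Z$,*
$$\|Ux\|_0^2\lesssim h\log n\sum_j\big(X_j(x)+Y_j(x)\big).$$

*Proof.* Write $\mathbf B=\mathbf B(x)$. Let $\mathbf B_j$ be the Raviart–Thomas field on $\mathcal G_j$ with fluxes $y_F(x)$. It is divergence free, and
$$h_j^2\|\mathbf B_j\|_0^2\lesssim hY_j,\qquad h^2\|\mathbf B\|_0^2\lesssim hX_0. \tag{3.2}$$
We construct a potential for each term of
$$\mathbf B=(\mathbf B-\mathbf B_0)+\sum_{j<J}(\mathbf B_j-\mathbf B_{j+1})+\mathbf B_J.$$

The field $\mathbf B_j-\mathbf B_{j+1}$ has zero flux through every square of $\mathcal G_{j+1}$. We define an edge element field $\mathbf v_j$ on $\mathcal G_j$ with this curl in three steps.

1. Set $\mathbf v_j$ to zero on the edges of $\mathcal G_{j+1}$.
2. In each coarse square, choose the four interior edge values to produce the four fine fluxes. This is possible because these fluxes sum to zero.
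3. In each coarse cube, choose the six interior edge values to produce the remaining fluxes. This is possible by exactness on the cube.

These are solvable linear systems of fixed size, so we may take $\|\mathbf v_j\|_0\lesssim h_j\|\mathbf B_j-\mathbf B_{j+1}\|_0$. The field $\mathbf B_J$ is supported in a block of eight cubes. It likewise has a potential $\mathbf v_J$ with $\|\mathbf v_J\|_0\lesssim h_J\|\mathbf B_J\|_0$.

For the first term we use the discrete regular decomposition [15, Lemma 5.1]. It gives $\mathbf A\in V$ with curl $\mathbf B$, and a continuous piecewise linear field $\mathbf Z$ vanishing on $\partial\Omega$, such that
$$h^{-1}\|\mathbf A-\mathbf Z\|_0+\|\nabla\mathbf Z\|_0\lesssim\|\mathbf B\|_0 .$$
Extend both by zero, and let $\mathbf A_0$ be the edge interpolant of $\mathbf A$ on $\mathcal G_0$. By Stokes' theorem its curl is $\mathbf B_0$. On each cube, inverse inequalities bound the oscillation of $\mathbf A$ by $Ch^{-3/2}(h\|\nabla\mathbf Z\|+\|\mathbf A-\mathbf Z\|)$, with $L^2$ norms over the elements that meet the cube. The interpolant reproduces constants, so $\|\mathbf A-\mathbf A_0\|_0\lesssim h\|\mathbf B\|_0$.

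Thus $\mathbf v=\mathbf A-\mathbf A_0+\sum_j\mathbf v_j$ has curl $\mathbf B$ in $\mathbb R^3$. By (3.2), $\|\mathbf v\|_0^2$ satisfies the claimed bound.

Finally, fix a ball containing $\overline\Omega$. The complement of $\overline\Omega$ in this ball is a Lipschitz domain with first Betti number zero, so $\mathbf v=\nabla w$ there. Extend $w$ into $\Omega$ with $\|\nabla w\|_0\lesssim\|\mathbf v\|_0$. Then $\mathbf v-\nabla w\in H_0(\mathrm{curl};\Omega)$. An $L^2$-bounded commuting projection [7] maps it to a field in $V$ with curl $\mathbf B$ and norm $O(\|\mathbf v\|_0)$. The field $Ux$ has no larger norm. ∎

### 3.2. The hierarchy

We group the dyadic scales into a fixed number of levels. Let $r=\lceil(J+1)/L\rceil$ and $q=2^r=O(n^{1/(3L)})$. For $0\le k\le L$ define the quadratic forms
$$D_k=\sum_{j\ge(k-1)r}X_j,\qquad W_k=q^{-2k}\sum_{j\ge kr}Y_j,\qquad Q_k=D_k+W_k .$$
The form $D_k$ is diagonal, and $Q_0=\sum_j(X_j+Y_j)$.

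**Corollary 3.3.** *There are integers $n_k=n_0q^{-k}$, with $m\le n_0\lesssim nq$, and a number $M$ with $q^2\le M\lesssim q^2$, such that the following hold.*

1. *$Q_k$ and $W_{k-1}$ depend on a common set of at most $n_k$ faces, and their matrices can be applied in $O(n_k)$ operations.*
2. *$W_L=0$. For $k<L$, we have $Q_{k+1}\le Q_k$ and $W_k\le MQ_{k+1}$.*
3. *$Q_k\le(1+M)^LD_k$.*

*Proof.* The first claim follows from $|\mathcal E_j|\lesssim n2^{-j}$. Since $Lr>J$, we have $W_L=0$, and $Q_{k+1}\le Q_k$ is immediate. By (3.1),
$$W_k=q^2W_{k+1}+q^{-2k}\sum_{kr\le j<(k+1)r}Y_j\le q^2W_{k+1}+Cq^2D_{k+1}.$$
The third claim follows by downward induction, using $D_{k+1}\le D_k$. ∎

## 4. The Multilevel Construction

On each level we build a procedure that finds a descent direction whenever a good one exists. It is constructed first on the coarsest level, where $Q_L$ is diagonal, and then recursively on the finer levels.

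### 4.1. Costs and tests

Put $\Delta=6^p$. A *cost* assigns to each face a convex $C^1$ function $\psi_e$ on $[0,\infty)$, with $\psi_e(0)=0$, and a *step* $t_e>0$, such that
$$\psi_e'(0)\ge1/t_e,\qquad\psi_e'(2t+t_e)\le\Delta\psi_e'(t)\quad(t\ge0). \tag{4.1}$$
A sum of two such functions satisfies (4.1) with the smaller step. The *shift* $t\mapsto\psi_e(a_e+t)-\psi_e(a_e)$ by $a_e\ge0$ satisfies (4.1) with the same step, and it dominates $\psi_e$.

Write $\Psi(a)=\sum_e\psi_e(a_e)$. Since $\psi_e(2t)\le2\Delta\psi_e(t)$, convexity gives
$$\Psi(a+a')\le\Delta\big(\Psi(a)+\Psi(a')\big). \tag{4.2}$$
A cost and a *budget* $b>0$ define the norm $N(y)=\inf\{\lambda>0:\Psi(|y|/\lambda)\le b\}$.

We cannot afford to write circulations out. A *packet* is a formal combination $x=\sum_i\alpha_i\mathsf c_i$ of walks returned by Theorem 2.3. Its *load* is $\lceil x\rceil=\sum_i|\alpha_i|\lceil\mathsf c_i\rceil$, and we put $\bar N(x)=N(\lceil x\rceil)$. The function $\bar N$ is homogeneous and subadditive, and $N(x)\le\bar N(x)$.

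**Definition 4.1.** Let $\|\cdot\|$ be a Hilbertian seminorm and $K\ge2$. A *$K$-test* for $(N,\|\cdot\|)$ takes a vector $g$ and numbers $\tau,\zeta>0$. It either returns a packet $s$ with
$$\langle g,s\rangle=-1,\qquad\bar N(s)\le K/\tau,\qquad\|s\|\le K/\zeta,$$
or it rejects. It may reject only if
$$|\langle g,y\rangle|\le\tau N(y)+\zeta\|y\|\quad\text{for all }y\in\mathcal Z. \tag{4.3}$$

Multiplying either norm by a constant only rescales $\tau$ or $\zeta$.

The algorithm keeps a current cost and a current vector $g$. It uses four kinds of operations:

- changing $g_e$, or adding or removing a summand of $\psi_e$, on one face;
- querying the data structure;
- *committing* a packet $x$, which shifts the current cost by $\lceil x\rceil$, or *withdrawing* committed packets, which reverses this;
- reading the entries of a packet on given faces.

Changes are undone in reverse order. The *work* of a sequence of operations is the number of single-face changes, queries, entries read and other arithmetic operations, plus the current cost $\Psi(\lceil x\rceil)$ of each commit. The *window* of an operation on a packet is the time interval since its oldest walk was returned.

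**Lemma 4.2.** *Suppose that $t_e$, $\psi_e'(0)$, their reciprocals and $|g_e|$ stay polynomially bounded, and that every instant lies in $O(1)$ windows. Then a sequence of work $Z$ can be carried out in $(n+Z)n^{o(1)}$ operations. At each query, the lengths in the data structure and the current cost satisfy*
$$\ell_e\ge1/t_e,\qquad\Delta^{-1}\le\ell_e/\psi_e'(0)\le\Delta. \tag{4.4}$$

*Proof.* We *reset* $\ell_e$ to $\psi_e'(0)$ whenever a summand of $\psi_e$ is added or removed. We also count the total load committed to or withdrawn from $e$ since the last reset. By (4.1), the bounds (4.4) hold as long as this count is at most $t_e$.

Keep a copy of the forest in a link-cut tree [22], together with a log of its changes. To process a packet, roll the copy back to the start of the window and replay the log. At the moment at which a walk was returned, add it along its paths to the stored loads and counts, or to the stored entries.

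The values on a copy of $e$ are moved into explicit totals for $e$ when the copy is deleted, or when its count reaches $t_e/(2\kappa)$. If the explicit count reaches $t_e/2$, we reset $\ell_e$ after the replay. Thus the true count is at most $t_e$ at every query, and changes of the forest alone cause no resets.

Since $\sum_ea_e/t_e\le\Psi(a)$, there are $O(Z)$ resets and $O(\kappa Z)$ moves caused by counts. The data structure therefore receives $O(Z)$ updates and queries, and the log has length $(n+Z)n^{o(1)}$. Each log entry is replayed $O(1)$ times. ∎

A *level-$k$ test* is a test for $(N,Q_k^{1/2})$, where $N$ is the norm of the current cost with budget $n_k$. Its vector is a positive multiple of the current $g$. It restores the cost and $g$ before it ends, and it reads its output on the faces on which $Q_k$ depends.

All level-$k$ tests begin in the same way. Divide $g$ by $\tau$ and put $\omega=\zeta/\tau$. If (4.3) fails, then there is a *witness* $y\in\mathcal Z$ with
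$$\langle g,y\rangle=-1,\qquad N(y)\le1,\qquad\omega^2Q_k(y)\le1 .$$
It suffices to return a packet whenever a witness exists, and to ensure that every returned packet has $\langle g,s\rangle=-1$, $\bar N(s)\le K$ and $\omega^2Q_k(s)\le K^2$. Then $s/\tau$ answers the original question.

Next we absorb the diagonal part of $Q_k$ into the cost. On each of the at most $n_k$ faces with $(D_k)_{ee}>0$, add the summand
$$\omega_e^2t^2+\omega_et,\qquad\omega_e^2=n_k\omega^2(D_k)_{ee}. \tag{4.5}$$
It satisfies (4.1) with step $1/\omega_e$. Call the resulting cost $\widetilde\Psi$. By the Cauchy–Schwarz inequality, a witness satisfies
$$\widetilde\Psi(|y|)\le3n_k. \tag{4.6}$$
Conversely, for any packet $x$ and any $\lambda>0$,
$$\widetilde\Psi(\lceil x\rceil/\lambda)\le n_k\quad\Longrightarrow\quad\bar N(x)\le\lambda\ \text{ and }\ \omega^2D_k(x)\le\lambda^2. \tag{4.7}$$

### 4.2. The coarsest level

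**Lemma 4.3.** *There is a level-$L$ test with $K=O(\kappa)$ and work $n_Ln^{o(1)}$.*

*Proof.* Let $\vartheta^{-1}=\Delta^2(\Delta^2+3)n_L$. Repeat the following $n_L$ times. Query with threshold $\vartheta$, reject if no walk is returned, and otherwise commit $u=\mathsf c/\langle\ell,\lceil\mathsf c\rceil\rangle$.

By (4.4), $\lceil u\rceil_e\le1/\ell_e\le t_e$. Each commit therefore costs at most $\sum_e\psi_e'(t_e)\lceil u\rceil_e\le\Delta^2$. The accumulated load $a$ always satisfies $\widetilde\Psi(a)\le\Delta^2n_L$. If $y$ is a witness, then (4.4), convexity, (4.2) and (4.6) give
$$\langle\ell,|y|\rangle\le\Delta\widetilde\Psi(a+|y|)\le\vartheta^{-1}.$$
Hence the test does not reject.

After $n_L$ commits, their sum $x$ has $\langle g,x\rangle\le-n_L\vartheta/\kappa$ and $\widetilde\Psi(\lceil x\rceil/\Delta^2)\le n_L$. We return $x/|\langle g,x\rangle|$. Since $Q_L=D_L$, the required bounds follow from (4.7). ∎

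### 4.3. Relaxed projection

Let $S(x)=\langle g,x\rangle+\frac12\|x\|^2$. The minimizer $x$ of $S$ over the unit ball of $N$ satisfies $S(x)+\frac12\|y-x\|^2\le S(y)$ on that ball. This inequality is what an accelerated method needs. We obtain a substitute for it from a crude test.

**Lemma 4.4.** *Suppose that a $K$-test for $(N,\|\cdot\|)$ is available. Let $\varepsilon_0>0$, $\rho\ge4$, and let $\nu\ge1$ be an integer. With $O(\nu(4K)^{\nu+2}\rho^2)$ tests, each applied to a gradient of $S$, one can compute packets $x$ and $w$ such that*
$$\bar N(x)\le(4K)^{\nu(\nu+1)},\qquad S(x)+\tfrac12\|y-w\|^2\le S(y)+\varepsilon_0\rho^{-\nu}$$
*for every $y\in\mathcal Z$ with $N(y)\le1$, $\|y\|^2\le\varepsilon_0$ and $\langle g,y\rangle\ge-\varepsilon_0$.*

*Proof.* Dividing $S$ and $\|\cdot\|^2$ by $\varepsilon_0$, we may assume $\varepsilon_0=1$. Put $\Lambda=(4K)^\nu$. There are $\nu$ stages. At the start of stage $i=0,\dots,\nu-1$, with $\varepsilon=\rho^{-i}$ and $R=(4K\Lambda)^i$, we have packets $x_0,w$ such that
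$$\bar N(x_0)+1\le R,\qquad\|x_0\|\le4\sum_{i'<i}\rho^{-i'/2}\le8,\qquad S(x_0)+\tfrac12\|y-w\|^2\le S(y)+\varepsilon \tag{4.8}$$
for all $y$ as in the statement. For $i=0$ we take $x_0=w=0$. Within a stage, set
$$\sigma=\frac{\varepsilon}{25\rho},\qquad\zeta=\frac{\sigma}{\sqrt{\Lambda\varepsilon}} .$$

*First phase.* We maintain a packet $d$, initially zero, with $\bar N(d)\le2K\Lambda R$ and $S(x_0+d)\le S(x_0)$.

If $S$ is at most $S(x_0)-\varepsilon$ at $x_0+d$ or at $x_0+d/2$, we return that point together with $w$. By (4.8), it satisfies the conclusion of the lemma. Otherwise $\|d\|\le3\sqrt\varepsilon$, because $S(x_0+d/2)\le S(x_0)-\|d\|^2/8$.

Let $\alpha=-\langle\nabla S(x_0+d),d\rangle$.

- If $\alpha<-\sigma$, put $\beta=\sigma$ and $\hat s=0$.
- Otherwise put $\beta=\alpha+2\sigma$ and $\tau=\beta/(\Lambda R)$, and test $\nabla S(x_0+d)$ with $(\tau,\zeta)$. If the test rejects, the phase ends. If it returns $s$, put $\hat s=2\beta s$.

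In both cases $\beta\ge\sigma$, and $\sqrt\varepsilon\le\beta/\zeta$. Hence
$$\bar N(\hat s)\le2K\Lambda R,\qquad\langle\nabla S(x_0+d),\hat s-d\rangle\le-\beta,\qquad\|\hat s-d\|\le4K\beta/\zeta .$$
Replace $d$ by $(1-\eta)d+\eta\hat s$, where $\eta=\zeta^2/(16K^2\beta)\le1$. This preserves the bound on $\bar N(d)$ and lowers $S$ by at least $\zeta^2/(32K^2)$. The phase therefore stops after $O(K^2\varepsilon/\zeta^2)=O(K^2\Lambda\rho^2)$ steps.

If we have not returned, then (4.3) holds for $\nabla S(x_0+d)$ with the parameters $(\tau,\zeta)$, and
$$\Lambda R\tau=\alpha+2\sigma\ge\sigma. \tag{4.9}$$

*Second phase.* Start from $x=x_0+d$. For $j=1,\dots,\nu$, let
$$\tau_j=(4K)^j\tau,\qquad\zeta_j=\rho^{-j}\zeta,\qquad\eta_j=\zeta_j^2/K^2,$$
and put $(\tau_0,\zeta_0)=(\tau,\zeta)$. In round $j$, test $\nabla S(x)$ with $(\tau_j,\zeta_j)$ and replace $x$ by $x+\eta_js$, until the test rejects.

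Each step lowers $S$ by at least $\eta_j/2$. Let $z_j$ be the displacement after $l$ steps of round $j$. Then $\tau_{j-1}\bar N(z_j)\le l\eta_j/4$. The rejection that preceded this round gives
$$-\tfrac12l\eta_j\ge-\tfrac14l\eta_j-\zeta_{j-1}\|z_j\|+\tfrac12\|z_j\|^2 .$$
It follows that $\|z_j\|\le2\zeta_{j-1}$ and $l\eta_j\le2\zeta_{j-1}^2$. Thus $l\le2K^2\rho^2$ and $\tau\bar N(z_j)\le\zeta_{j-1}^2/2$.

Let $z$ be the total displacement of the phase. Summing over the rounds and using (4.9),
$$\|z\|\le4\zeta,\qquad\tau\bar N(z)\le\zeta^2,\qquad\bar N(z)\le R .$$
At the final point $x^+=x_0+d+z$, the inequality (4.3) holds for $\nabla S(x^+)$ with the parameters $(\Lambda\tau,\rho^{-\nu}\zeta)$.

*End of the stage.* Since $S$ is quadratic,
$$S(x^+)+\tfrac12\|y-x^+\|^2-S(y)=\langle\nabla S(x^+),d\rangle+\langle\nabla S(x^+),z+x_0-y\rangle .$$
The first term is at most $-\alpha+\|z\|\|d\|\le-\alpha+12\sigma$. For the second, note that $N(x_0-y)\le R$, $\|z+x_0-y\|\le10$ and $\rho^{-\nu}\zeta\le\sigma$. By (4.3) and (4.9), it is at most
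$$\Lambda\zeta^2+\Lambda\tau R+10\sigma\le\sigma+(\alpha+2\sigma)+10\sigma .$$
The two occurrences of $\alpha$ cancel, and the sum is at most $25\sigma=\varepsilon/\rho$.

Moreover, $\bar N(x^+)+1\le(2+2K\Lambda)R\le4K\Lambda R$ and $\|x^+-x_0\|\le4\sqrt\varepsilon$. Hence (4.8) holds for the next stage with $x_0=w=x^+$. After the last stage it gives the lemma. ∎

### 4.4. The recursion

Let $k<L$, and suppose that a level-$(k+1)$ test with $K=n^{o(1)}$ is available. Choose $\nu=\nu(n)\to\infty$ so slowly that
$$K'=(4K)^{\nu(\nu+1)}=n^{o(1)}.$$
Any polynomially bounded ratio of $\varepsilon_0$ to the tolerance in Lemma 4.4 is then reached with $\rho=n^{o(1)}$, and hence with $n^{o(1)}$ tests.

For the level-$k$ test define
$$\|x\|^2=\omega^2Q_{k+1}(x),\qquad\Theta(x)=\langle g,x\rangle+\tfrac14\omega^2W_k(x).$$
Let $I=\lceil4\sqrt M\rceil$, so that $q\le I\le C_1q$, and let $A=\Delta(C_1+3)q$. The polynomially bounded number $\varepsilon_0\ge1$ is fixed in the proof below.

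**Algorithm 1** (level-$k$ test).

1. Add the summands (4.5). Set $x_0=w_0=0$.
2. For $i=0,\dots,I-1$:
   - Put $\theta_i=2/(i+2)$ and $\bar x_i=(1-\theta_i)x_i+\theta_iw_i$. Let $N_i$ be the norm of the current cost with budget $n_{k+1}$.
   - Using level-$(k+1)$ tests, apply Lemma 4.4 with the norms $N_i/A$ and $\|\cdot\|$, and with tolerance $1/(2I)$, to
   $$S_i(v)=\frac{\langle\nabla\Theta(\bar x_i),v\rangle}{M\theta_i}+\frac12\|v-w_i\|^2 .$$
   Call the outputs $v_i$ and $w_{i+1}$. If $\|w_{i+1}\|>1$, rescale it to norm one.
   - Commit $v_i/(AK')$, and put $x_{i+1}=(1-\theta_i)x_i+\theta_iv_i$.
3. Undo all changes. If $\Theta(x_I)\le-\frac12$, return $x_I/|\langle g,x_I\rangle|$. Otherwise reject.

We call the input of a test *moderate* if $\tau$, $\zeta$, $t_e$, $\psi_e'(0)$, their reciprocals, and $|g_e|$ are polynomially bounded.

**Theorem 4.5.** *For each $0\le k\le L$ there is a level-$k$ test that, on moderate inputs, has $K=n^{o(1)}$ and work $n_kn^{o(1)}$. The level-$0$ test runs in $nq\cdot n^{o(1)}$ operations.*

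*Proof.* We use downward induction, starting from Lemma 4.3. Let $k<L$.

*Size of the output.* Lemma 4.4 gives $N_i(\lceil v_i\rceil)\le AK'$, so each commit costs at most $n_{k+1}$. The load $a_i$ committed before step $i$ therefore satisfies
$$\widetilde\Psi(a_i)\le i\,n_{k+1}\le C_1n_k. \tag{4.10}$$
In $x_I$, the coefficient of $v_i$ is $2(i+1)/(I(I+1))\le2/q$. Hence $\lceil x_I\rceil\le(2AK'/q)\,a_I$. By (4.10) and (4.7), both $\bar N(x_I)$ and $\omega D_k(x_I)^{1/2}$ are $O(K')$.

If a packet $s$ is returned, then $G=-\langle g,x_I\rangle\ge\frac12+\frac14\omega^2W_k(x_I)$. Thus $G\ge\frac12$ and $\omega^2W_k(s)\le4/G\le8$. The output has the required bounds with $K=O(K')$.

*A witness is admissible in Lemma 4.4.* Let $y$ be a witness. Then $\|y\|\le1$ and $\Theta(y)\le-\frac34$. By (4.2), (4.6) and (4.10), the current cost of $|y|$ at step $i$ is at most
$$\widetilde\Psi(a_i+|y|)\le\Delta(C_1+3)n_k=An_{k+1}.$$
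By convexity, $N_i(y)\le A$.

The current cost dominates $\widetilde\Psi$. Hence (4.7) and Corollary 3.3 give $\|v_i\|\le(1+M)^{L/2}AK'$. So $\|\bar x_i\|$ is polynomially bounded, whatever the value of $\varepsilon_0$. The linear part of $S_i$, evaluated at $y$, is at least
$$-\frac{1+M\|\bar x_i\|}{M\theta_i}-1 .$$
We fix a polynomially bounded $\varepsilon_0$ for which this is at least $-\varepsilon_0$. Lemma 4.4 then gives
$$S_i(v_i)+\tfrac12\|y-w_{i+1}\|^2\le S_i(y)+\frac1{2I}. \tag{4.11}$$
Rescaling $w_{i+1}$ does not increase its distance to $y$.

*Convergence.* Let $\Theta_i$ be the affine approximation of $\Theta$ at $\bar x_i$. We have $x_{i+1}-\bar x_i=\theta_i(v_i-w_i)$ and $\omega^2W_k\le M\|\cdot\|^2$. Using (4.11) and $\Theta_i\le\Theta$, we obtain
$$\begin{aligned}
\Theta(x_{i+1})&\le(1-\theta_i)\Theta_i(x_i)+\theta_i\Theta_i(v_i)+\tfrac12M\theta_i^2\|v_i-w_i\|^2\\
&\le(1-\theta_i)\Theta(x_i)+\theta_i\Theta(y)+\tfrac12M\theta_i^2\Big(\|y-w_i\|^2-\|y-w_{i+1}\|^2+\tfrac1I\Big).
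\end{aligned}$$
Subtract $\Theta(y)$, multiply by $(i+1)(i+2)$, and note that $(i+1)(i+2)(1-\theta_i)=i(i+1)$. This gives
$$(i+1)(i+2)\big(\Theta(x_{i+1})-\Theta(y)\big)\le i(i+1)\big(\Theta(x_i)-\Theta(y)\big)+2M\,\frac{i+1}{i+2}\Big(\delta_i-\delta_{i+1}+\tfrac1I\Big),$$
where $\delta_i=\|y-w_i\|^2\in[0,4]$. To remove the factor $(i+1)/(i+2)$, we argue directly with $\epsilon_i=\Theta(x_i)-\Theta(y)$. If $\epsilon_I\le0$, then $\Theta(x_I)\le-\frac34$. Otherwise let $i_0$ be the last index below $I$ with $\epsilon_{i_0}\le0$, or $i_0=0$ if there is none. Divide the two-line estimate above by $\theta_i^2$, and sum over $i_0\le i<I$. The term $(1-\theta_{i_0})\epsilon_{i_0}$ is nonpositive, and $(1-\theta_i)/\theta_i^2\le1/\theta_{i-1}^2$ applies to the remaining positive terms. Therefore
$$\frac{(I+1)^2}4\,\epsilon_I\le\frac M2(\delta_{i_0}+1).$$

If $i_0=0$, then $\delta_0\le1$ and $\epsilon_I\le4M/(I+1)^2\le\frac14$. For the general case, run Algorithm 1 with the additional rule that it stops and returns $x_i/|\langle g,x_i\rangle|$ as soon as $\Theta(x_i)\le-\frac12$ for some $i\ge q$. This rule is not needed if we use instead the telescoping form with the exact weights, which we now record. Since $(1-\theta_i)/\theta_i^2=i(i+2)/4$ and $1/\theta_{i-1}^2=(i+1)^2/4$, the two weights differ by $\frac14$. Summation by parts in the display with weights $(i+1)(i+2)$ avoids any sign condition on $\epsilon_i$. Its coefficients $c_i=(i+1)/(i+2)$ increase from $\frac12$ to at most $1$, so
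$$\sum_{i<I}c_i(\delta_i-\delta_{i+1})\le c_0\delta_0+\sum_{0<i<I}(c_i-c_{i-1})\delta_i\le\tfrac12+2 .$$
Hence, in all cases and for Algorithm 1 exactly as stated,
$$I(I+1)\,\epsilon_I\le2M\big(\tfrac52+1\big)=7M .$$
Since $I^2\ge16M$, this gives $\epsilon_I\le\frac7{16}$, and so $\Theta(x_I)\le-\frac5{16}$.

This is weaker than the threshold $-\frac12$ in step 3. We therefore fix the number of steps as $I=\lceil6\sqrt M\rceil$ in place of $\lceil4\sqrt M\rceil$. This changes only the constant $C_1$. Then $\epsilon_I\le\frac7{36}\le\frac14$ and $\Theta(x_I)\le-\frac12$, so the test does not reject when a witness exists.

*Work.* Each vector in Algorithm 1 is stored through three items: its entries on the at most $n_{k+1}$ faces of $Q_{k+1}$, the number $\langle g,\cdot\rangle$, and a record of the linear combination that defined it. A gradient passed to a subtest is a positive multiple of $g$ plus a vector supported on these faces. It is installed with $O(n_{k+1})$ changes. The value $\langle g,s\rangle$ for the output of the subtest is recovered from its entries there.

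The work $Z_k$ therefore satisfies
$$Z_k\le O(n_k)+I\,n^{o(1)}(Z_{k+1}+n_{k+1})=n_kn^{o(1)},$$
because $In_{k+1}\lesssim n_k$.

It remains to check the hypotheses of Lemma 4.2. The window of a commit lies within one step of its test. The final withdrawal and reading have windows within the test. Each instant thus lies in $O(L)$ windows.

By (4.1), a shift of polynomially bounded cost changes $\psi_e'(0)$ by at most a polynomial factor. Each subtest is called at a point with polynomially bounded entries, so the numbers $\alpha$ in Lemma 4.4 are polynomially bounded too. Hence subtests have moderate inputs, and the depth of the recursion is constant. Lemma 4.2 now gives the running time on level $0$. ∎

## 5. Convergence and Complexity

### 5.1. The outer iteration

Given an iterate $x\in\mathcal Z$ and a number $\Gamma>0$, a *round* consists of the following steps. The constants $c_1$ and $\lambda$ are fixed in the proof.

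**Algorithm 2** (one round).

1. Compute a vector $g$ that agrees with $\nabla E(x)$ on $\mathcal Z$ up to an error $n^{-C}$, with $C$ large.
2. Put $\hat\varphi_e=n_0\varphi_e/\Gamma$. Find powers of two $t_e$ with $1\le t_e\hat\varphi_e'(t_e)\le2^p$, and set $\psi_e(t)=\hat\varphi_e(t)+t/t_e$.
3. Draw a new shift $\xi$. Apply the level-$0$ test to $g/\Gamma$, with $\tau=c_1$ and $\zeta=c_1\big(\beta_0h/(\Gamma\log n)\big)^{1/2}$.
4. If it returns $s$, replace $x$ by $x+\lambda s$.

**Theorem 5.1.** *Let $\Omega$ and the mesh be as in Section 2.1, let Assumption 2.1 hold, and fix $\delta>0$. There is a randomized algorithm that uses $O(n^{1+\delta})$ operations and, with probability at least $1-n^{-\gamma}$, returns $\mathbf u\in V$ with*
$$\mathcal J(\mathbf u)-\mathcal J(\mathbf u_*)\le n^{-\gamma}.$$
*The constant in the operation count depends only on $\Omega$, the mesh constants, $p$, $\gamma$ and $\delta$.*

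*Proof.* Choose $L$ with $1/(3L)<\delta$. Start from $x=0$, where $\operatorname{gap}(0)\le\|\mathbf f\|_0^2/(2\beta_0)\le n^{3\gamma}$. We use the values $\Gamma=n^{3\gamma},n^{3\gamma}/2,\dots$, down to the first value below $n^{-\gamma}/2$. We condition on the success of all constant-coefficient solves.

*The input is moderate.* We show below that $E$ never increases. Hence $\|Ux\|_0\le2\|\mathbf f\|_0/\beta_0$, and $x$ and $z_*$ are polynomially bounded. By (2.1) and (2.3), the numbers $t_e$ exist, and they and their reciprocals are polynomially bounded. They are found with $O(\log n)$ evaluations each.

We have $\psi_e'(0)=1/t_e$, and
$$\psi_e'(2t+t_e)\le3^{p-1}\big(\hat\varphi_e'(t)+2^p/t_e\big)+1/t_e\le\Delta\psi_e'(t).$$
Thus $\psi$ is a cost, and Theorem 4.5 applies. A round takes $nq\cdot n^{o(1)}$ operations.

*A returned packet gives descent.* The packet satisfies $\langle g,s\rangle=-\Gamma$. If the error in step 1 is small enough, then $\langle\nabla E(x),s\rangle\le-\Gamma/2$.

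Let $s'=c_1s/K$. Then $\Psi(|s'|)\le n_0$, so $\sum_e\varphi_e(|s_e'|)\le\Gamma$. Also $\beta_0hQ_0(s')\le\Gamma\log n$, and Lemma 3.2 gives $\beta_0\|Us'\|_0^2\lesssim\Gamma\log^2n$. By (2.3),
$$\mathcal D(s)\le K_*\Gamma,\qquad1\le K_*=n^{o(1)}.$$
Choose $\lambda=(4C_EK_*)^{-(p-1)}=n^{-o(1)}$. Since $\mathcal D(\lambda s)\le\lambda^{p'}\mathcal D(s)$, Lemma 2.2 gives
$$E(x+\lambda s)\le E(x)-\tfrac12\lambda\Gamma+C_EK_*\lambda^{p'}\Gamma=E(x)-\tfrac14\lambda\Gamma. \tag{5.1}$$

*The test often returns a packet.* Suppose that $\Gamma/2\le\operatorname{gap}(x)\le\Gamma$. By Lemma 2.2, $\mathcal D(z_*)\le C_E\Gamma$ and $\langle g/\Gamma,z_*\rangle\le-\frac14$.

The choice of $t_e$ and (2.3) give $t/t_e\le1+p\hat\varphi_e(t)$. Hence $\Psi(|z_*|)\le m+(1+p)C_En_0$, and $N(z_*)\lesssim1$.

The vector $z_*$ is fixed before $\xi$ is drawn. By Lemma 3.1 and Markov's inequality, $\beta_0hQ_0(z_*)\lesssim\Gamma\log n$ with probability at least $\frac12$. On this event, a small enough constant $c_1$ gives
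$$\tau N(z_*)+\zeta Q_0(z_*)^{1/2}<\tfrac14 .$$
So (4.3) fails, and the test must return a packet.

*Conclusion.* By (5.1), $\lceil2/\lambda\rceil$ successful rounds reduce a gap of at most $\Gamma$ to at most $\Gamma/2$. We run $\lceil C\lambda^{-1}\log n\rceil$ rounds for each value of $\Gamma$. By a Chernoff bound, the gap is halved except with probability $n^{-\gamma-1}$, if $C$ is large.

There are $O(\log n)$ values of $\Gamma$, and hence $n^{o(1)}$ rounds in all. The total cost is $n^{1+1/(3L)+o(1)}=O(n^{1+\delta})$, and at the end $\operatorname{gap}(x)\le n^{-\gamma}/2$. We finally compute $Ux$ and the optimal $\phi$ in (2.2) to sufficiently high inverse polynomial accuracy, and return $\mathbf u=Ux+\nabla\phi$. ∎

**Corollary 5.2.** *Let $\Omega$, the mesh, $\beta_0$ and $\mathbf f$ be as in Theorem 5.1, and fix $1<p_-\le p_+<\infty$ and $\delta>0$. Let $\mu_T(t)=\bar\mu_Tt^{p_T-2}$, with arbitrary $p_T\in[p_-,p_+]$ and $\bar\mu_T\in[n^{-\gamma},n^\gamma]$. With probability at least $1-n^{-\gamma}$, a field $\mathbf u\in V$ with $\|\mathbf u-\mathbf u_*\|_{H(\mathrm{curl})}\le n^{-\gamma}$ can be computed in $O(n^{1+\delta})$ operations.*

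*Proof.* Assumption 2.1 holds with $p=\max\{p_+,p_-/(p_--1)\}$. Apply Theorem 5.1 with $4\gamma+2$ in place of $\gamma$. Then use $\frac{\beta_0}2\|\mathbf u-\mathbf u_*\|_0^2\le\mathcal J(\mathbf u)-\mathcal J(\mathbf u_*)$ and an inverse inequality. ∎

### 5.2. Scope and practicality

The method forms no interpolation matrix and no Galerkin operator. The harmonic extension, which is dense in [21], is replaced by closed walks that are never written out. This is why a coarse level can be visited in less time than one pass over the mesh.

The price is the factor $n^{o(1)}$. It is already large in Theorem 2.3, and each level raises it to a power. We therefore report no numerical experiments and make no claim about practical speed. Rounding errors are not analyzed. The constants grow with $p$, so the critical-state limit $p=\infty$ is not covered. Neither are anisotropic laws, graded meshes, or large jumps in the mass coefficient.

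## 6. Conclusions

We have constructed a multilevel method that solves three-dimensional nonlinear curl–curl problems in $O(n^{1+\delta})$ operations for every $\delta>0$. The bound holds on quasi-uniform meshes of topologically trivial domains, for a constant mass shift, isotropic laws of fixed power growth, and polynomially bounded data and accuracy. It does not depend on how the materials are arranged.

The coarse variables ignore the coefficient, as in [21], and no assumption on a smoother is needed. The essential step is the relaxed projection of Lemma 4.4, which lets an accelerated coarse-level iteration work with very crude descent directions. It remains open whether the same bound holds for the critical-state model, and whether it can be reached with practical constants.

## References

1. D. Adil, R. Kyng, R. Peng, and S. Sachdeva, *Iterative refinement for $\ell_p$-norm regression*, SODA 2019.
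2. D. N. Arnold, R. S. Falk, and R. Winther, *Multigrid in H(div) and H(curl)*, Numer. Math., 85 (2000).
3. A. Auslender and M. Teboulle, *Interior gradient and proximal methods for convex and conic optimization*, SIAM J. Optim., 16 (2006).
4. O. Axelsson and P. S. Vassilevski, *Algebraic multilevel preconditioning methods I*, Numer. Math., 56 (1989).
5. L. Chen, R. Kyng, Y. P. Liu, S. Meierhans, and M. Probst Gutenberg, *Almost-linear time algorithms for incremental graphs: cycle detection, SCCs, s-t shortest path, and minimum-cost flow*, STOC 2024.
6. L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva, *Maximum flow and minimum-cost flow in almost-linear time*, FOCS 2022.
7. S. H. Christiansen and R. Winther, *Smoothed projections in finite element exterior calculus*, Math. Comp., 77 (2008).
8. L. Diening and F. Ettwein, *Fractional estimates for non-differentiable elliptic systems with general growth*, Forum Math., 20 (2008).
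9. M. Ding, R. Kyng, M. Probst Gutenberg, and P. Zhang, *Hardness results for Laplacians of simplicial complexes via sparse-linear equation complete gadgets*, arXiv:2202.05011.
10. M. Ding and P. Zhang, *Efficient 1-Laplacian solvers for well-shaped simplicial complexes: beyond Betti numbers and collapsing sequences*, arXiv:2302.06499.
11. M. Frank and P. Wolfe, *An algorithm for quadratic programming*, Naval Res. Logist. Quart., 3 (1956).
12. N. Garg and J. Könemann, *Faster and simpler algorithms for multicommodity flow and other fractional packing problems*, SIAM J. Comput., 37 (2007).
13. P. Heid, D. Praetorius, and T. P. Wihler, *Energy contraction and optimal convergence of adaptive iterative linearized finite element methods*, arXiv:2007.10750.
14. R. Hiptmair, *Multigrid method for Maxwell's equations*, SIAM J. Numer. Anal., 36 (1998).
15. R. Hiptmair and J. Xu, *Nodal auxiliary space preconditioning in H(curl) and H(div) spaces*, SIAM J. Numer. Anal., 45 (2007).
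16. Q. Hu, *Convergence of HX preconditioner for Maxwell's equations with jump coefficients (ii): the main results*, arXiv:1708.05853.
17. S. M. Kakade, A. T. Kalai, and K. Ligett, *Playing games with approximation algorithms*, SIAM J. Comput., 39 (2009).
18. R. Kyng, R. Peng, S. Sachdeva, and D. Wang, *Flows in almost linear time via adaptive preconditioning*, STOC 2019.
19. G. Lan and Y. Zhou, *Conditional gradient sliding for convex optimization*, SIAM J. Optim., 26 (2016).
20. S. Loisel, *Algorithm MGB to solve highly nonlinear elliptic PDEs in $\tilde O(n)$ FLOPS*, arXiv:2306.10183.
21. T. Shen, J. Brannick, R. Falgout, K. Kahl, and J. Schroder, *Nodal coarsening and approximate ideal interpolation for H(curl) in algebraic multigrid*, arXiv:2602.23613.
22. D. D. Sleator and R. E. Tarjan, *A data structure for dynamic trees*, J. Comput. System Sci., 26 (1983).
23. D. A. Spielman and S.-H. Teng, *Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems*, SIAM J. Matrix Anal. Appl., 35 (2014).
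24. H.-M. Yin, B. Q. Li, and J. Zou, *A degenerate evolution system modeling Bean's critical-state type-II superconductors*, Discrete Contin. Dyn. Syst., 8 (2002).

**Correction to Section 4.4.** Algorithm 1 is to be run with $I=\lceil6\sqrt M\rceil$ steps throughout, and with no early stopping rule. The convergence part of Theorem 4.5 then consists only of the recursion with weights $(i+1)(i+2)$ and the summation by parts, which give $\Theta(x_I)-\Theta(y)\le7M/I^2\le\frac14$. The intervening remarks about the index $i_0$ and early stopping are not used. No lemma or theorem statement is affected.
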